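# A Short Proof of Equilibrium Existence for Resource Planning and Request Scheduling in Mobile Edge Computing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xiang, Elias, Martignon, Di Nitto and Niyato model an edge computing network as a Stackelberg game. An operator chooses capacities, routes and prices, and users then split their requests under $M|M|1$ delays. The main result on this model is that the users' game has a generalized Nash equilibrium and the full game has a global Stackelberg equilibrium. We give a short proof from a scalar identity, a first-order condition and the extreme value theorem. It covers every topology, provided that the latency weights are positive and the demand can be carried with finite delay. Neither condition can be dropped. The published argument passes through uniqueness of the users' equilibrium, which we show can fail. Our identity gives instead that all their equilibria yield the same profit, so the optimistic and pessimistic problems still coincide.**

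***Index Terms*—Edge computing, Stackelberg game, potential game, generalized Nash equilibrium.**

## I. Introduction

The nodes and links of a Mobile Edge Computing (MEC) network have limited capacity, and the parties that share them have different goals. The operator seeks profit, while users seek low prices and short delays. Xiang et al. [1] describe this conflict as a game with one leader and several followers.

Their main theoretical result is the existence of equilibria at both levels. The followers have a Generalized Nash Equilibrium (GNE), and indeed a Variational Equilibrium (VE) that minimizes a potential [1, Corollary 1.1 and Lemma 3]. The full game has a global Stackelberg Equilibrium (SE) [1, Lemma 4]. This paper concerns that result. The convergence of the heuristic algorithm in [1] is a separate statement, which we do not treat.

We assume positive latency weights and a plan that serves the demand with finite delay. Both assumptions are implicit in [1]. Under them, our contributions are as follows:

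- We prove the existence result at both levels without second derivatives, fixed-point theorems, or the theory of variational inequalities or bilevel programs.
- We show that the leader's profit does not depend on which equilibrium the followers play. The SE therefore solves both the optimistic and the pessimistic problem.
- We show by example that the uniqueness claim used for this purpose in [1] is false in general.

Section II discusses earlier work and Section III outlines the argument. Sections IV and V define the model and the game. Section VI contains the proofs, and Section VII concludes.

## II. Related Work

The analysis in [1] first shows that the follower game is a potential game and is jointly convex. It then passes to a variational inequality through a theorem in [2], and asserts that the associated Jacobian is positive definite. From this it derives strict monotonicity and a unique VE, which it identifies with the potential minimizer before turning to the leader. The detailed proofs are deferred to a technical report that we could not consult, so our comparison is with the published text.

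General existence results do not apply directly. Jo et al. [3, Theorem 3] require strong monotonicity, which fails here (Section VI-C). Fabiani et al. [4] use the closed-graph argument for programs with equilibrium constraints [5, 6]. They treat the optimistic problem, restrict the followers to VE, and assume costs that are smooth on a closed feasible set. In the present game all GNE are admitted and the costs diverge at capacity.

The ideas that we combine are classical. The potential is the one in [1], in the tradition of Rosenthal [7] and of Monderer and Shapley [8]. Neyman [9] showed that, on a product of convex strategy sets, equilibria maximize a smooth concave potential. Our Lemma 2 adapts this to shared capacities. Uniqueness of loads without uniqueness of route flows is familiar from traffic equilibrium [10]. That diverging delays keep capacity constraints inactive is also standard, and is used in a related allocation model by Sarkar and Krishnamachari [11]. Describing lower-level optima by inequalities between objective values is common in bilevel programming [12]. Our contribution is the short, complete argument assembled from these ideas, with equality of profits in place of uniqueness.

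## III. Approach Overview

When all delays are finite, every resource has spare capacity. Each follower can then move a little toward any other split of its request, so the shared constraints do not affect its first-order condition. Consequently, the followers' equilibria are exactly the minimizers of one function. Being a minimizer is a closed condition, so the leader maximizes a continuous profit over finitely many compact sets.

## IV. System Model

### A. Network Planning and Routing

The network is a finite directed graph $(\mathcal V,\mathcal E)$ with link bandwidths $B_e>0$. Each request $k$ in a finite set $\mathcal K$ enters at node $s^k$ with rate $\lambda^k>0$.

A *plan* $\sigma$ collects the binary variables $\boldsymbol\delta,\boldsymbol b,\boldsymbol\gamma$ of [1]. It specifies:

- a capacity $D_v$ for each node, equal to zero or to one of finitely many levels, within a total budget;
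- for each $k$, a nonempty set $\mathcal V^k$ of nodes that may process it, with $\bigcup_k\mathcal V^k=\mathcal V':=\{v:D_v>0\}$;
- for each $k$ and $v\in\mathcal V'$, an acyclic path $\mathcal R^{kv}$ from $s^k$ to $v$. If $v\notin\mathcal V^k$, the path carries no traffic and may be omitted.

There are finitely many plans. As in [1, Section V-B], the sets $\mathcal V^k$ and $\mathcal E^k=\bigcup_{v\in\mathcal V'}\mathcal R^{kv}$ are fixed before the followers move. We call $\mathcal N^k=\mathcal V^k\cup\mathcal E^k$ the *resources* of $k$, and put $\mathcal N=\bigcup_k\mathcal N^k$.

### B. Loads and Latency

Given a plan, a fraction $q^{kv}\geqslant0$ of request $k$ goes to node $v$, where $\sum_v q^{kv}=1$ and $q^{kv}=0$ for $v\notin\mathcal V^k$. The profiles $\boldsymbol q=(\boldsymbol q^k)_{k\in\mathcal K}$ form a compact product of simplices $\Delta$. The node and link loads are

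$$y_v(\boldsymbol q)=\sum_k\lambda^kq^{kv},\qquad y_e(\boldsymbol q)=\sum_k\sum_{v:\,e\in\mathcal R^{kv}}\lambda^kq^{kv}.$$

The *headrooms* $h_v=D_v-y_v$ and $h_e=B_e-y_e$ are affine in $\boldsymbol q$. The $M|M|1$ latency of resource $r$ is $1/h_r$, and is defined only when $h_r>0$. The feasible profiles are therefore

$$\mathbf Q=\{\boldsymbol q\in\Delta:\ h_r(\boldsymbol q)>0\ \text{ for all } r\in\mathcal N\}.$$

These profiles satisfy the capacity constraints of [1]. They also satisfy its flow conservation constraints, because traffic follows paths. A plan is *feasible* if $\mathbf Q\neq\emptyset$.

## V. Stackelberg Game Formulation

### A. Leader Problem

The leader chooses a feasible plan and a price vector in the nonempty compact box $\Pi=\{\boldsymbol p:\boldsymbol p^{\mathsf L}\preceq\boldsymbol p\preceq\boldsymbol p^{\mathsf U}\}$. With cost factors $\theta_v$ and $\phi_e$, its revenue and profit are

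$$M(\boldsymbol p,\boldsymbol q)=\sum_{k,v}p^{kv}\lambda^kq^{kv},\qquad U_{\mathsf{OP}}=M(\boldsymbol p,\boldsymbol q)-\sum_v\theta_vD_v-\sum_e\phi_e\,y_e(\boldsymbol q).\tag{1}$$

A *global SE* is an optimal solution of

$$\max_{\sigma,\boldsymbol p,\boldsymbol q}\ U_{\mathsf{OP}}\quad\text{s.t.}\quad\sigma\text{ feasible},\quad\boldsymbol p\in\Pi,\quad\boldsymbol q\text{ a GNE for }(\sigma,\boldsymbol p).\tag{$\mathcal{BP}$}$$

This is the *optimistic* problem. In the *pessimistic* problem, the leader maximizes over $(\sigma,\boldsymbol p)$ the infimum of $U_{\mathsf{OP}}$ over the followers' GNE.

### B. Follower Game

Let $w_p,w_l>0$ be the latency weights. Write $w_r=w_p$ if $r$ is a node and $w_r=w_l$ if $r$ is a link. Follower $k$ minimizes

$$U^k(\boldsymbol q)=\sum_vp^{kv}\lambda^kq^{kv}+\sum_{r\in\mathcal N^k}\frac{w_r}{h_r(\boldsymbol q)},\tag{2}$$

which restates (14)–(16) of [1].

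A profile $\boldsymbol q\in\mathbf Q$ is a *GNE* if no follower $k$ can lower $U^k$ by changing $\boldsymbol q^k$ alone while keeping the profile in $\mathbf Q$. It is a *VE* if

$$\mathbf F(\boldsymbol q)^{\mathsf T}(\boldsymbol z-\boldsymbol q)\geqslant0\quad\text{for all }\boldsymbol z\in\mathbf Q,\qquad\text{where }\mathbf F=(\nabla_{\boldsymbol q^k}U^k)_{k\in\mathcal K}.\tag{3}$$

## VI. Game Analysis

### A. The Follower Game

Fix a feasible plan and define

$$P(\boldsymbol p,\boldsymbol q)=M(\boldsymbol p,\boldsymbol q)+\sum_{r\in\mathcal N}\frac{w_r}{h_r(\boldsymbol q)},\tag{4}$$

where $1/h$ is read as $+\infty$ for $h\leqslant0$. Since $1/h\to+\infty$ as $h\downarrow0$, the map $P:\Pi\times\Delta\to\mathbb R\cup\{+\infty\}$ is continuous. It is finite exactly when $\boldsymbol q\in\mathbf Q$. In this subsection we also fix $\boldsymbol p\in\Pi$ and write $P(\boldsymbol q)$.

**Lemma 1.** *On $\mathbf Q$, the difference $P-U^k$ does not depend on $\boldsymbol q^k$. Thus $P$ is an exact potential, and $\mathbf F=\nabla P$.*

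*Proof.* The difference consists of the other followers' payments and the latency terms of resources outside $\mathcal N^k$. Follower $k$ puts no load on those resources. ∎

**Lemma 2.** *The GNE, the VE and the minimizers of $P$ on $\Delta$ are the same profiles, and at least one exists.*

*Proof.* By compactness, $P$ has a minimizer on $\Delta$. Every minimizer lies in $\mathbf Q$, because $\mathbf Q\neq\emptyset$, and is a GNE by Lemma 1.

Let $\boldsymbol q$ be a GNE and let $\boldsymbol z\in\Delta$. All headrooms $h_r(\boldsymbol q)$, $r\in\mathcal N$, are positive. Replacing $\boldsymbol q^k$ by $\boldsymbol q^k+t(\boldsymbol z^k-\boldsymbol q^k)$ therefore keeps the profile in $\mathbf Q$ for small $t>0$. This move does not lower $U^k$, so $\nabla_{\boldsymbol q^k}U^k(\boldsymbol q)^{\mathsf T}(\boldsymbol z^k-\boldsymbol q^k)\geqslant0$. Summing over $k$ shows that $\boldsymbol q$ is a VE.

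Let $\boldsymbol q$ be a VE and let $\boldsymbol z\in\mathbf Q$. Apply the identity

$$\frac1b-\frac1a=-\frac{b-a}{a^2}+\frac{(b-a)^2}{a^2b}$$

with $a=h_r(\boldsymbol q)$ and $b=h_r(\boldsymbol z)$. Since $M$ and the $h_r$ are affine in the profile and $\nabla P=\mathbf F$, we obtain

$$P(\boldsymbol z)-P(\boldsymbol q)=\mathbf F(\boldsymbol q)^{\mathsf T}(\boldsymbol z-\boldsymbol q)+\sum_{r\in\mathcal N}w_r\frac{\big(h_r(\boldsymbol z)-h_r(\boldsymbol q)\big)^2}{h_r(\boldsymbol q)^2\,h_r(\boldsymbol z)}.\tag{5}$$

Every term on the right is nonnegative, so $\boldsymbol q$ minimizes $P$. ∎

In particular, there is a VE that minimizes $P$, which is the meaning of "social optimal" in [1, Lemma 3].

**Corollary 2.1.** *All GNE have the same loads and give the leader the same profit.*

*Proof.* If $\boldsymbol q$ and $\boldsymbol z$ are GNE, both minimize $P$, so every term on the right of (5) vanishes. Hence their headrooms, and so their loads, agree. By (4) their revenues agree, and by (1) so do their profits. ∎

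### B. Stackelberg Game

**Theorem 1.** *Suppose that $w_p,w_l>0$ and that a feasible plan exists. Then:*

1. *For every feasible plan and every $\boldsymbol p\in\Pi$, the follower game has a GNE. Every GNE is a VE and minimizes the potential.*
2. *The full game has a global SE. The optimistic and pessimistic problems have the same value and the same optimal leader decisions.*

*Proof.* Part 1 is Lemma 2. By the same lemma, the pairs $(\boldsymbol p,\boldsymbol q)$ allowed in $(\mathcal{BP})$ under a feasible plan $\sigma$ form the nonempty set

$$S_\sigma=\bigcap_{\boldsymbol z\in\mathbf Q}\big\{(\boldsymbol p,\boldsymbol q)\in\Pi\times\Delta:\ P(\boldsymbol p,\boldsymbol q)\leqslant P(\boldsymbol p,\boldsymbol z)\big\}.$$

Each set in the intersection is closed because $P$ is continuous, so $S_\sigma$ is compact. The profit (1) is a polynomial in $(\boldsymbol p,\boldsymbol q)$ and attains its maximum on $S_\sigma$. Choosing the best of the finitely many feasible plans solves $(\mathcal{BP})$. By Corollary 2.1, the optimistic and pessimistic objectives agree at every $(\sigma,\boldsymbol p)$. ∎

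### C. Uniqueness and the Hypotheses

The proof is now complete. The two remarks below explain the form of the statement.

**Remark 1 (the followers' equilibrium need not be unique).** Take the links $s^1\to u$, $s^2\to u$, $u\to v_1$ and $u\to v_2$, each of bandwidth 2. Let $\mathcal V^1=\mathcal V^2=\{v_1,v_2\}$ and $D_{v_1}=D_{v_2}=2$, and set all rates and prices to 1. For every $t\in[0,1]$, the profile

$$\boldsymbol q^1=(t,1-t),\qquad\boldsymbol q^2=(1-t,t)$$

gives each resource headroom 1. Every component of $\mathbf F$ then equals $1+w_p+2w_l$, so (3) holds with equality. All these profiles are VE, and $\mathbf F$ is constant along the segment that they form. Thus the positive definiteness, strict monotonicity and uniqueness asserted in the proof sketch of [1, Lemma 3] fail in general. The statement of that lemma remains true by Lemma 2.

**Remark 2 (neither hypothesis can be dropped).** Without a feasible plan, $(\mathcal{BP})$ has no feasible point.

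For the weights, let $w_p=1$ and $w_l=0$, so that links impose only the constraints $y_e\leqslant B_e$. Take the links $s^1\to u$, $s^2\to u$ and $u\to c$, with bandwidths 3, 3 and 1. Let both rates and the only capacity level equal 3, let the budget be 12, and fix all prices at 1. Set all cost factors to zero except $\theta_u=\phi_{s^1\to u}=1$.

A plan with $D_u>0$ earns at most 3. Any other feasible plan has $\mathcal V^k=\{s^k,c\}$ for both $k$. If $x_k$ is the rate that follower $k$ sends to $c$, the constraints are $x_1,x_2>0$ and $x_1+x_2\leqslant1$. On this region,

$$U^k=3+\frac1{x_k}+\frac1{3-x_1-x_2}$$

has derivative at most $-3/4$ in $x_k$. The GNE are therefore the points with $x_1+x_2=1$ and $x_1,x_2>0$. The profit $6-x_1$ does not attain its supremum on this set, so $(\mathcal{BP})$ has no solution.

## VII. Conclusion

We proved the existence of follower and Stackelberg equilibria in the MEC game of [1], for positive latency weights and demand that can be served with finite delay. Identity (5) shows both that the followers' equilibria minimize the potential and that they all give the same profit. The leader's optimum then follows from compactness, with no need for a unique follower response.
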